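# The Boundedly Rational User Equilibrium: The Price of Continuity

Claude

*Autonomous unpublished manuscript*

## Abstract

This study asks how much travel time is lost when a boundedly rational traffic assignment must depend continuously on the indifference band. We assume a common additive band and separable, convex, strictly increasing latencies. The loss is measured against the best-performing equilibrium at the same band, over instances with price of anarchy at most $\bar\gamma$. For a single commodity, the worst-case loss factor is within 1 of $\sqrt{\bar\gamma}$ on series-parallel networks. On linearly independent networks it is at most 2, and 2 is the best constant. For multiple commodities it is exactly $\bar\gamma$, and it is exactly $\bar\gamma^{1/(h+1)}$ if $h$ discontinuities are allowed. The lower bounds use polynomial latencies of high degree.

# Chapter 1. Introduction

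A road authority that gives route advice can reduce congestion if travelers accept small detours. The accepted detour, or *indifference band*, is estimated from data. The authority would therefore like its advice to change little when the estimate changes little. We study what this wish costs.

### Bounded Rationality

In a *boundedly rational user equilibrium* (BRUE), no used route is more than $\epsilon$ slower than the fastest one (Mahmassani and Chang, 1987; Lou et al., 2010; Di et al., 2013). The *Best-case BRUE* minimizes total travel time among these flows.

Eikenbroek (2016) analyzed this problem with $\epsilon$ as a parameter. He found a numerical example in which the optimal link flow jumps, concluded that the band requires precise calibration, and proposed a regularized problem with better continuity properties. Eikenbroek et al. (2018) later proved that the optimal *value* is continuous.

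Related work, mostly with a multiplicative band, compares approximate equilibria with the system optimum (Christodoulou et al., 2011) or with the user equilibrium (Kleer and Schäfer, 2017; Cheng and Jiang, 2026). Basu et al. (2017) showed that the best approximate equilibrium is NP-hard to find. Jalota et al. (2021) bounded inefficiency and unfairness along one particular interpolation between the user equilibrium and the system optimum.

Two observations follow from this literature:

- A jump of the exact optimum says little about good flows in general. A slightly worse flow might still be available as a continuous function of the band.
- One continuous choice always exists, namely the user equilibrium. It loses at most the price of anarchy. To our knowledge, it was not known when a better guarantee is possible.

### Research Objective

> *To determine the loss in total travel time that is unavoidable when a BRUE has to be selected continuously, or with few jumps, as a function of the indifference band.*

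We call this loss factor the *price of continuity*. For a common additive band and separable, convex, strictly increasing latencies, we prove the following worst-case values. Here, $\bar\gamma$ is a given upper bound on the price of anarchy.

| Instances | Worst-case price of continuity |
|---|---|
| One commodity, parallel links or linearly independent network | $2$ |
| One commodity, series-parallel network | between $\sqrt{\bar\gamma}-1$ and $\sqrt{\bar\gamma}+1$ |
| Multiple commodities, $h\ge0$ jumps allowed | $\bar\gamma^{1/(h+1)}$ |

With multiple commodities and polynomial latencies of degree at most $r$ with non-negative coefficients, the worst case is $\Theta((r/\ln r)^{1/(h+1)})$. We also identify the single-commodity series-parallel networks on which the price is bounded over all latencies.

### Approach

Our measure is the topological stability ratio of Meulemans et al. (2017), applied to the band. The upper bounds use the lower-level problem of Di et al. (2013) and Eikenbroek (2016). The lower bounds use networks in which good flows are separated by expensive ones. Such a barrier can only be crossed at a band for which a much better flow already exists.

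### Outline

Chapter 2 introduces the model. Chapters 3, 4 and 5 treat linearly independent, series-parallel and general networks, respectively. Chapter 6 concludes.

# Chapter 2. Formal Problem Description

## 2.1 Notation

We consider a directed network with link set $E$ and commodities $k\in\mathcal K$. Commodity $k$ has demand $d_k>0$ and may use any simple path from its origin to its destination. These paths form the set $\mathcal P_k$, and $\mathcal P=\bigcup_k\mathcal P_k$.

The set $\mathcal F_0$ of feasible flows consists of the pairs $(f,x)$ with $f\ge0$, $\sum_{p\in\mathcal P_k}f_p=d_k$ and $x_e=\sum_{p\ni e}f_p$. We write
$$c_p(x)=\sum_{e\in p}l_e(x_e),\qquad \lambda_k(x)=\min_{p\in\mathcal P_k}c_p(x),\qquad s(x)=\sum_{e\in E}x_el_e(x_e).$$

**Assumption 1.** *Throughout, each latency function $l_e:\mathbb R_+\to\mathbb R_+$ is continuous, convex and strictly increasing.*

**Definition 2.1.1 (BRUE).** *For a scalar $\epsilon\ge0$, the set $\mathcal F(\epsilon)$ consists of all $(f,x)\in\mathcal F_0$ such that*
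$$f_p>0\ \Rightarrow\ c_p(x)\le\lambda_k(x)+\epsilon\qquad\text{for all }p\in\mathcal P_k,\ k\in\mathcal K.$$

Let $\mathcal F^x(\epsilon)$ be the set of corresponding link flows, and let $v(\epsilon)$ be the minimum of $s$ over this set. For $\epsilon=0$ we obtain the perfectly rational user equilibrium (PRUE) $x^n$. The function $v$ is positive and non-increasing, and for large $\epsilon$ it equals the cost of the system optimum $x^s$. The *price of anarchy* of the instance is $\gamma=s(x^n)/s(x^s)$.

## 2.2 The Lower-Level Problem

For $\rho\in\mathbb R^{\mathcal P}$, consider the convex problem
$$\min_{(f,x)\in\mathcal F_0}\ \sum_{e\in E}\int_0^{x_e}l_e(\tau)\,d\tau-\rho^Tf.\tag{$q(\rho)$}$$
A feasible flow solves $(q(\rho))$ if and only if there are multipliers $\mu_k$ with
$$c_p(x)\ge\rho_p+\mu_k\quad\text{for all }p\in\mathcal P_k,\qquad\text{with equality if }f_p>0.\tag{2.2.1}$$
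Adding a constant to $\rho$ on one set $\mathcal P_k$ does not change the solutions. We define
$$\operatorname{osc}(\rho)=\max_k\max_{p,q\in\mathcal P_k}(\rho_p-\rho_q).$$

The next lemma collects known facts (Di et al., 2013; Eikenbroek, 2016; Eikenbroek et al., 2018).

**Lemma 2.2.1 (Parametrization of $\mathcal F(\epsilon)$).**

*(i) Every solution of $(q(\rho))$ lies in $\mathcal F(\operatorname{osc}(\rho))$.*

*(ii) Every $(f,x)\in\mathcal F(\epsilon)$ solves $(q(\rho))$ for $\rho_p=\min\{c_p(x)-\lambda_k(x),\epsilon\}$, $p\in\mathcal P_k$.*

*(iii) The link flow $x(\rho)$ that solves $(q(\rho))$ is unique and continuous in $\rho$. The function $v$ is continuous.*

*Proof.* Statements (i) and (ii) follow from (2.2.1), with $\mu_k=\lambda_k(x)$ in (ii). Uniqueness follows from strict convexity of the sum of integrals in $x$. If $\rho^i\to\rho$, every limit point of solutions for $\rho^i$ solves $(q(\rho))$. Compactness of $\mathcal F_0$ then gives $x(\rho^i)\to x(\rho)$. Finally, $v(\epsilon)$ is the minimum of $s(x(\epsilon\sigma))$ over the compact set of all $\sigma\in[0,1]^{\mathcal P}$, so it is continuous. □

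## 2.3 Assignment Rules

**Definition 2.3.1 (Price of continuity).** *A rule is a map $\xi$ on $[0,\infty)$ with $\xi(\epsilon)\in\mathcal F^x(\epsilon)$ for all $\epsilon$. Its loss is*
$$\sup_{\epsilon\ge0}\ \frac{s(\xi(\epsilon))}{v(\epsilon)}.$$
*For a given instance, $\kappa_h$ is the infimum of the loss over all rules with at most $h$ points of discontinuity. We call $\kappa_0$ the price of continuity.*

A rule may use full knowledge of the instance and unlimited computation, and it may change arbitrarily fast.

**Proposition 2.3.1 (Staircase rule).** *Every instance satisfies $\kappa_h\le\gamma^{1/(h+1)}$.*

*Proof.* For $i=0,\dots,h$, let $\epsilon_i$ be the smallest band with $v(\epsilon_i)=v(0)\gamma^{-i/(h+1)}$, and let $\epsilon_{h+1}=\infty$. On $[\epsilon_i,\epsilon_{i+1})$, use a fixed Best-case BRUE for the band $\epsilon_i$. On this interval $v(\epsilon)\ge v(0)\gamma^{-(i+1)/(h+1)}$. □

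## 2.4 Network Classes

This section and Chapters 3 and 4 concern a single commodity. By rescaling, we take its demand to be 1.

A network is *series-parallel* if it is built from single links by series and parallel compositions. It is *linearly independent* (LI) if it is built from single links by parallel compositions and by adding one link in series (Holzman and Law-yone, 2003; Milchtaich, 2006). Parallel-link networks are LI.

We need a standard property of series-parallel networks (see Milchtaich, 2006).

**Lemma 2.4.1.** *Let $x,y$ be feasible link flows in a series-parallel network. There is a path $q$ with $x_e\le y_e$ and $y_e>0$ for all $e\in q$.*

*Proof.* We prove this by induction whenever the value of $y$ is positive and at least the value of $x$. In a series composition, we concatenate the paths found in the two parts. In a parallel composition, the hypothesis on the values holds in at least one part. □

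## 2.5 Synthesis

The staircase rule is our benchmark. For $h=0$ it ignores the band and returns the PRUE. We now examine when this benchmark can be improved.

# Chapter 3. Linearly Independent Networks

## 3.1 Behavior of $x(\rho)$

Let $\mathcal P^e$ be the set of paths through link $e$. In an LI network, induction shows that any two of these sets are nested or disjoint. It also shows that every path has a *private* link, which lies on no other path.

The exchange argument below is a form of the M-convexity of such networks (see Fujishige et al., 2015).

**Lemma 3.1.1 (Comparison).** *Consider an LI network and let $\rho\ge\sigma$. Let $(f,x)$ solve $(q(\rho))$ with multiplier $\mu$, and let $(g,y)$ solve $(q(\sigma))$ with multiplier $\nu$. Then $\mu\le\nu$, and $f_p\le g_p$ for every path $p$ with $\rho_p=\sigma_p$.*

*Proof.* Take the path $q$ of Lemma 2.4.1. Its private link shows that $g_q>0$. Hence
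$$\mu\le c_q(x)-\rho_q\le c_q(y)-\sigma_q=\nu.$$

For the second claim, order $\mathcal P$ and the sets $\mathcal P^e$ by inclusion. They form a tree whose leaves are the singletons, and the children of a set partition it. Put $\Delta(S)=\sum_{q\in S}(f_q-g_q)$. Then $\Delta(\mathcal P)=0$ and $\Delta(\mathcal P^e)=x_e-y_e$.

Suppose that $\rho_p=\sigma_p$ and $f_p>g_p$. Let $S$ be the smallest set in the tree that contains $p$ and has $\Delta(S)\le0$. Its child containing $p$ has $\Delta>0$, so another child has $\Delta<0$. From that child, we descend through sets with $\Delta<0$ to a leaf $\{q\}$.

Now $x_e>y_e$ on $p\setminus q$ and $x_e<y_e$ on $q\setminus p$. Therefore $c_p(x)-c_q(x)>c_p(y)-c_q(y)$. However, $f_p>0$ and $g_q>0$, so (2.2.1) gives
$$c_p(x)-c_q(x)\le\rho_p-\rho_q\le\sigma_p-\sigma_q\le c_p(y)-c_q(y).$$
This is a contradiction. □

We write $\vee$ for the componentwise maximum and $\mathbf 1$ for the all-ones vector.

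**Corollary 3.1.1 (Travel time subadditive).** *In an LI network, all $\sigma^1,\sigma^2\in\mathbb R^{\mathcal P}$ satisfy*
$$\operatorname{osc}(\sigma^1\vee\sigma^2)\le\max_i\operatorname{osc}(\sigma^i),\qquad s(x(\sigma^1\vee\sigma^2))\le s(x(\sigma^1))+s(x(\sigma^2)).$$

*Proof.* Put $\rho=\sigma^1\vee\sigma^2$. For each path $p$, choose $i$ with $\rho_p=\sigma^i_p$. Then $\rho_p-\rho_q\le\sigma^i_p-\sigma^i_q$ for all $q$, which proves the first inequality.

Let $(f,x,\mu)$ and $(g^i,y^i,\nu^i)$ be solutions with multipliers for $\rho$ and $\sigma^i$. If $f_p>0$, Lemma 3.1.1 gives $f_p\le g^i_p$ and
$$c_p(x)=\rho_p+\mu\le\sigma^i_p+\nu^i\le c_p(y^i).$$
Summing $f_pc_p(x)\le g^i_pc_p(y^i)$ over the used paths proves the second inequality. □

## 3.2 A Continuous Rule

**Theorem 3.2.1 ($\kappa_0$ bounded).** *For one commodity, $\kappa_0\le2$ on every LI network, and $\kappa_0\le2n+2$ on every series composition of $n$ LI networks.*

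*Proof.* Consider an LI network and fix $\delta>0$. By continuity of $v$, there are bands $0=\epsilon_0<\dots<\epsilon_M$, with $M\ge2$, such that
$$v(\epsilon_{M-1})=s(x^s),\qquad v(\epsilon_{i-1})\le(1+\delta)v(\epsilon_{i+1})\quad(1\le i<M).$$
Choose $\sigma^i$ with $\operatorname{osc}(\sigma^i)\le\epsilon_i$ and $s(x(\sigma^i))=v(\epsilon_i)$.

We define a continuous curve $\rho(\epsilon)$. It equals $\sigma^0$ on $[0,\epsilon_1]$ and $\sigma^{M-1}$ on $[\epsilon_M,\infty)$. On $[\epsilon_i,\epsilon_{i+1}]$, $1\le i<M$, it moves from $\sigma^{i-1}$ to $\sigma^i$ in two stages:

1. It follows $\sigma^{i-1}\vee(\sigma^i-t\mathbf 1)$, with $t$ decreasing from a sufficiently large value to 0.
2. It follows $(\sigma^{i-1}-t\mathbf 1)\vee\sigma^i$, with $t$ increasing from 0 to a sufficiently large value.

By Corollary 3.1.1, the oscillation on this interval is at most $\epsilon_i$, and the travel time is at most $v(\epsilon_{i-1})+v(\epsilon_i)$. So $x(\rho(\epsilon))$ is a continuous rule with loss at most $2(1+\delta)$. This proves the first claim.

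For $n$ blocks in series, construct such a curve in each block. Its multiplier $\min_p(c_p(x(\rho))-\rho_p)$ is continuous, so by adding constants we may assume it is 0. Let $(f,x)$ be a solution for $\rho=\rho(\epsilon)$ and put $C=s(x)$. Define $\rho'=\rho\vee nC\mathbf 1$, which is continuous in $\epsilon$ and has oscillation at most $\epsilon$.

Let $(f',x')$ solve $(q(\rho'))$. Its multiplier is at most 0 by Lemma 3.1.1. Its used paths are of two types:

- If $\rho'_p=nC$, then $p$ is a shortest path by (2.2.1), and it costs at most $nC$.
- Otherwise $\rho'_p=\rho_p>nC$. Then $f'_p\le f_p$ and $c_p(x')\le\rho_p=c_p(x)$. These paths carry at most $1/n$ in total and contribute at most $C$ to $s(x')$.

Hence $s(x')\le(n+1)C$.

Split the travelers into $n$ equal groups. In block $i$, give the paths of the second type to members of group $i$ only. Every traveler then leaves the shortest paths in at most one block, so the combined flow lies in $\mathcal F(\epsilon)$.

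Finally, a BRUE of the whole network induces a BRUE with the same band in each block. The best-case values of the blocks therefore sum to at most $v(\epsilon)$, and the loss is at most $2(1+\delta)(n+1)$. □

## 3.3 Synthesis

In an LI network, any two BRUE flows are joined by BRUE flows that cost at most the sum of their costs. The next chapter shows that the resulting factor 2 is tight.

# Chapter 4. Series-Parallel Networks

## 4.1 Upper Bound

**Theorem 4.1.1.** *For one commodity on a series-parallel network, $\kappa_0\le\sqrt\gamma+1$.*

*Proof.* We may assume $\gamma>1$. Choose $\bar\epsilon>0$ with $v(\bar\epsilon)=C:=v(0)/\sqrt\gamma$. Let $(\bar f,\bar x)$ be a Best-case BRUE for $\bar\epsilon$, with $\rho$ as in Lemma 2.2.1(ii). Then $\rho\ge0$ and $\rho^T\bar f\le C$. We use the continuous rule
$$\xi(\epsilon)=x(t\rho),\qquad t=\min\{1,\epsilon/\bar\epsilon\}.$$
For $\epsilon\ge\bar\epsilon$ its travel time is $C=\sqrt\gamma\,s(x^s)\le\sqrt\gamma\,v(\epsilon)$.

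For $t<1$, let $(f,x)$ solve $(q(t\rho))$ with multiplier $\mu$. Compare the objective values of $f$ and $\bar f$ in $(q(t\rho))$ and in $(q(\rho))$, and add the two inequalities. This gives $(1-t)\rho^Tf\le(1-t)\rho^T\bar f$, so $\rho^Tf\le C$.

Apply Lemma 2.4.1 with $y=x^n$. All links of the resulting path $q$ carry PRUE flow, so $q$ is a shortest path at $x^n$. Thus $\mu\le c_q(x)\le c_q(x^n)=v(0)$, and
$$s(x)=\mu+t\rho^Tf\le v(0)+C=(\sqrt\gamma+1)C\le(\sqrt\gamma+1)v(\epsilon).\qquad\square$$

## 4.2 Example

The network $G_n$ consists of a link $e_0$ in parallel with a chain. The chain has $n$ stages in series, and stage $i$ has two parallel links $a_i,b_i$. For $0<w\le\frac12$ and integers $r'\ge r\ge1$, we set
$$l_{e_0}(x)=\Big(\frac{x}{1-w}\Big)^{r'},\qquad l_{a_i}(x)=\frac1n\Big(\frac xw\Big)^{r},\qquad l_{b_i}(x)=2+x.$$
The PRUE sends $1-w$ over $e_0$ and $w$ over the path $a_1\cdots a_n$, so $v(0)=1$. We call a path a *detour* if it contains a link $b_i$.

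Below we spread the links $b_i$ over different travelers. This device also appears in Basu et al. (2017) and Cheng and Jiang (2026).

**Lemma 4.2.1 (Flows in $G_n$).** *Given $n$, $w$ and $\delta>0$, the exponents can be chosen so that the following hold.*

*(i) $v(1)\le w+\delta$, and $v(2-t/n)\le t+\delta$ for all $t\in[0,1]$.*

*(ii) If a feasible flow $x$ uses no detour, then $s(x)\ge w$. If, in addition, some detour costs at most $\lambda(x)+\epsilon$, then*
$$\epsilon\ge2-\tfrac1n\qquad\text{and}\qquad s(x)\ge\min\big\{1-w,\ w+(1-w)(3-\tfrac1n-\epsilon)\big\}.$$

*Proof.* (i) Choose $r$ with $3n/\sqrt r\le\min\{\delta,w\}$. For $t\in[0,1]$, the intermediate value theorem gives $\theta\in[0,1]$ with
$$(1-w)\Lambda^{1/r'}+w\Lambda^{1/r}+\theta=1,\qquad\text{where }\Lambda=t+n\theta.$$
This equation forces $\Lambda\le1$, and then $1-\theta\ge\Lambda^{1/r}\ge\theta^{1/r}$. Hence $\theta\le(1-\theta)^r\le1/(1+r\theta)$, which gives $\theta\le1/\sqrt r$.

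Send $(1-w)\Lambda^{1/r'}$ over $e_0$ and $\theta$ over each of the $n$ paths with exactly one link $b_i$. Send the remainder over $a_1\cdots a_n$. The remainder is non-negative because $n\theta\le w$.

Each $a_i$ now carries $w\Lambda^{1/r}$. So both $e_0$ and $a_1\cdots a_n$ cost $\Lambda$, and every used detour costs
$$\Lambda-\Lambda/n+2+\theta=\Lambda+2-t/n.$$
The flow is a BRUE for the band $2-t/n$, and its travel time is at most $\Lambda+2n\theta\le t+\delta$.

For the bound on $v(1)$, start from the PRUE and move flow from $e_0$ to $a_1\cdots a_n$ until their costs differ by 1. The moved amount $\theta$ solves
$$(1+\theta/w)^r=1+(1-\theta/(1-w))^{r'}.$$
For fixed $r$ we have $\theta\to0$ as $r'\to\infty$. The cost of $a_1\cdots a_n$ then tends to 1 and that of $e_0$ tends to 0. The flow is a BRUE for the band 1, and its travel time tends to $w$. We take $r'$ large enough.

(ii) Let $z$ be the flow on the chain. If $z<w$, link $e_0$ alone gives $s(x)\ge1-w\ge w$. Each $a_i$ then has latency below $1/n$, so every detour is at least $2-1/n$ slower than $a_1\cdots a_n$.

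If $z\ge w$, link $e_0$ costs at most 1 and $a_1\cdots a_n$ costs at least 1. Thus $\lambda(x)\le1$ and $s(x)\ge w+(1-w)\lambda(x)$. Every detour costs at least $3-1/n$, so the additional hypothesis gives $\lambda(x)\ge3-1/n-\epsilon$. Both claims follow. □

## 4.3 Lower Bounds

For a continuous rule $\xi$, define
$$\epsilon^*=\inf\{\epsilon\mid\xi(\epsilon)\text{ has flow on some link }b_i\}\in[0,\infty].$$
The PRUE uses no detour. By continuity, $\xi(\epsilon)$ therefore uses none for $\epsilon\le\epsilon^*$. If $\epsilon^*$ is finite, taking a limit from the right shows that some detour costs at most $\lambda+\epsilon^*$ at $\xi(\epsilon^*)$. So both parts of Lemma 4.2.1(ii) apply to $\xi(\epsilon^*)$.

**Theorem 4.3.1 (Tightness).**

*(i) The supremum of $\kappa_0$ over single-commodity instances with three parallel links is 2.*

*(ii) For every $\bar\gamma>1$ there is a single-commodity series-parallel instance with $\gamma\le\bar\gamma$ and $\kappa_0\ge\sqrt{\bar\gamma}-1$.*

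*Proof.* (i) Take $G_1$ and any continuous rule. If $\epsilon^*\ge2$, the loss at the band 2 is at least $w/\delta$. Otherwise $t=2-\epsilon^*$ lies in $(0,1]$, and Lemma 4.2.1 gives
$$s(\xi(\epsilon^*))\ge(1-w)\min\{1,w+t\},\qquad v(\epsilon^*)\le\min\{w,t\}+\delta.$$
Since $\min\{w,t\}\le(w+t)/2$, we obtain
$$\kappa_0\ge\min\Big\{\frac w\delta,\ \frac{1-w}{w+\delta},\ \frac{2w(1-w)}{w+2\delta}\Big\}.$$
For $\delta=w^2$ and $w\to0$, the right-hand side tends to 2. Theorem 3.2.1 gives the upper bound.

(ii) Take $G_n$ with $w=1/(\sqrt{\bar\gamma}+1)$ and $n\ge1/w$. Add a link in series with latency $\varphi x$, where $\varphi=1/(\bar\gamma-1)$. This adds $\varphi$ to every path cost and to $s$. Hence $\gamma\le(1+\varphi)/\varphi=\bar\gamma$.

If $\epsilon^*\ge2$, the loss is at least $(w+\varphi)/(\delta+\varphi)$. Otherwise $1\le\epsilon^*<2$, and the minimum in Lemma 4.2.1(ii) equals $1-w$. The loss is then at least $(1-w+\varphi)/(w+\delta+\varphi)$.

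We have $w+\varphi=\varphi\sqrt{\bar\gamma}$ and $1+\varphi=\varphi\bar\gamma$. As $\delta\to0$, the two bounds tend to $\sqrt{\bar\gamma}$ and $\sqrt{\bar\gamma}-1+1/\sqrt{\bar\gamma}$. A small $\delta$ proves the claim. □

The five-link network $G_2$ already has an unbounded price of continuity. Among series-parallel networks, it is the only obstruction.

**Theorem 4.3.2 (Characterization).** *Fix a single-commodity series-parallel network $G$. Then $\kappa_0$ is bounded over all latencies satisfying Assumption 1 if and only if $G$ is a series composition of LI networks.*

*Proof.* Sufficiency is Theorem 3.2.1. For necessity, write $G$ as a series of blocks, each a link or a parallel composition. Suppose that a block $K_1\parallel K_2$ is not LI.

The decomposition of this block contains, say inside $K_2$, a series composition of two networks that each have at least two paths. Indeed, otherwise induction shows that the block is LI. Select one parallel composition inside each of these two networks.

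Keep both sides of these two compositions and of $K_1\parallel K_2$. In all other parallel compositions keep one side, in such a way that the selected ones survive. The result $G'$ has five paths. It becomes $G_2$ when all but five suitably chosen links are contracted.

Give these five links the latencies of $G_2$. Give the other links of $G'$ the latency $\eta x/|E|$, where $0<\eta\le\frac14$. They add at most $\eta$ to any path cost and to $s$. Give the links outside $G'$ the latency $10+x$.

No path contains both $e_0$ and a link $a_i$. In any feasible flow, therefore, either $e_0$ carries at most $1-w$ or both $a_i$ carry at most $w$. Thus $\lambda\le1+\eta$. It follows that the PRUE uses no detour, and that BRUE flows with band at most 3 stay in $G'$. Lemma 4.2.1(i) gives, in $G$,
$$v(1+\eta)\le w+\delta+\eta,\qquad v(2+\eta)\le\delta+\eta.$$

Let $\xi$ be a continuous rule on $G$, and define $\epsilon^*$ as before. If $\epsilon^*\ge2+\eta$, the loss is at least $w/(\delta+\eta)$. Otherwise, Lemma 4.2.1(ii) applies to the flow on the five links, with band $\epsilon^*+\eta$. It gives $\epsilon^*\ge\frac32-\eta\ge1+\eta$ and a loss of at least
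$$\frac{(1-w)(\frac12-2\eta)}{w+\delta+\eta}.$$
For $\delta=\eta=w^2$ and $w\to0$, both bounds tend to infinity. □

**Remark 4.3.1.** *Acemoglu et al. (2018) found the same class of networks in their characterization of the informational Braess paradox. The graph $G_2$ is one of their forbidden networks.*

## 4.4 Synthesis

On single-commodity series-parallel networks, the worst-case price of continuity is about the square root of the price of anarchy. The upper bound holds because the shortest travel time never exceeds its PRUE value. General networks lack this property.

# Chapter 5. General Networks

We construct a network with one congested link and $J$ modules, each of which can relieve that link. Later modules are cheaper to operate but need a wider band. Switching a module on or off continuously forces severe congestion inside it.

## 5.1 The Network

Fix $0<\delta\le\frac1{16}$ and $\bar\gamma\ge(1+\delta)^3$. Let $J\ge1$ satisfy $(1+\delta)^{J+2}\le\bar\gamma<(1+\delta)^{J+3}$. We define
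$$U_j=(1+\delta)^{J+1-j}\ \ (0\le j\le J),\qquad D=\frac{\delta^2}{16U_0},\qquad m=\delta D,\qquad\eta=\frac{\delta}{32^{J+1}},$$
and, for $1\le j\le J$,
$$L_j=\frac{U_j-1}{D},\qquad N_j=\lceil32^{J+1-j}L_j\rceil,\qquad\epsilon_j=\frac{L_j}{N_j}.$$
We have $U_j-1\ge\delta U_j/2$ and $\frac12\le32^{J+1-j}\epsilon_j\le1$. Therefore
$$\delta L_j\ge8U_0U_j,\qquad L_j\ge128U_0,\qquad8\eta\le\epsilon_j\le\tfrac1{32},\qquad16\epsilon_{j-1}\le\epsilon_j\ \ (j\ge2).\tag{5.1.1}$$
Also $Jm<1$, because $J\le U_0/\delta$. All latencies will have degree
$$r=\lceil m^{-1}\ln(L_1/\eta)\rceil,\qquad\text{so that}\qquad L_1(1-m)^r\le\eta.$$

**Links.** There is a link $e_0$ with latency $(U_0-1)x^r$ and an isolated link $e_*$ with latency $x^r$. A *connector* is a link with latency $\beta x^r$, where $\beta>0$ is fixed below. Module $j$ has:

- a *row*, which is a path of $N_j$ links called *gates*, each with latency $\epsilon_j(x/D)^r$;
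- a link $e_j$ with latency $L_jx^r$;
- connectors from the end of the row to the tail of $e_j$, and from the head of $e_j$ to the tail of $e_0$;
- a *bypass* from the start of the row to the head of $e_0$, with latency $L_j+\beta x^r$.

The rows and the links $e_*,e_0,\dots,e_J$ have no nodes in common.

**Commodities.**

- A *captive* commodity travels between the endpoints of each of $e_*$, $e_0$ and $e_j$ $(j\ge1)$. The demands are $1$, $1-Jm$ and $1-2m$, respectively. Each has a single path.
- The *through* commodity $T_j$ has demand $m$ and travels from the start of row $j$ to the head of $e_0$. It can take the bypass or its *main path* over the row, $e_j$ and $e_0$.
- The *side* commodity $S_j$ has demand $m$ and a new origin and destination. Connectors lead from its origin to the start of row $j$ and to the tail of $e_j$. Further connectors lead from the end of the row and from the head of $e_j$ to its destination. Its three paths use the row, $e_j$, or both.
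- Each gate has its own *gate* commodity, with demand $D$ and a new origin and destination. Connectors lead from the origin to the tail of the gate, from the head of the gate to the destination, and directly from the origin to the destination. It has two paths.

The network is acyclic. New origins have no incoming links, and new destinations and the head of $e_0$ have no outgoing links. So the listed paths are the only ones.

Let $M$ be the maximum of the total demand and $N_1,\dots,N_J$. We choose $\beta$ so small that the terms $\beta x_e^r$ sum to at most $\eta/M$ in every feasible flow. These terms add at most $\eta/M$ to any path cost and at most $\eta$ to $s$.

The links $e_0,\dots,e_J$ and the gates never carry more than 1. Since $2\delta\le1-m$, the choice of $r$ gives two properties:

**(P1)** If $e_j$, $0\le j\le J$, carries at most $1-m$, its latency is at most $\eta$.

**(P2)** If a gate of row $j$ carries at most $2m$, its latency is at most $\eta/N_j$. This holds whenever its own gate commodity avoids it.

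## 5.2 Behavior of the BRUE Flows

Let $R_j(x)$ be the travel time along row $j$, and let $u_j(x)=R_j(x)/L_j$.

**Lemma 5.2.1 (Upper bounds on $v$).** *We have $v(0)\le(1+\delta)U_0$, and $v(2\epsilon_j)\le(1+\delta)U_j$ for $1\le j\le J$. Moreover, $u_j(x^n)<\frac14$ for all $j$.*

*Proof.* Consider the PRUE. A gate that is used by its own commodity is no slower than the direct connector of that commodity. Together with (P2), this gives $R_j\le\eta$, and hence $u_j<\frac14$.

If $S_j$ uses $e_j$, comparison with its path over the row shows that $e_j$ has latency at most $2\eta$. Otherwise (P1) applies. The main path of $T_j$ thus costs at most $U_0-1+4\eta<L_j$, and no bypass is used. Summing over the links gives
$$v(0)\le U_0+(3J+1)\eta\le(1+\delta)U_0.$$

Next fix $j\ge1$. In module $j$, send the gate commodities over their gates, $S_j$ over $e_j$ only, and $T_j$ over the bypass. In every other module $i$, send the gate commodities directly, $S_i$ over the row only, and $T_i$ over its main path.

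Each of $e_0,\dots,e_J$ then carries $1-m$. Further, $R_j=L_j$, and $R_i\le\eta$ for $i\ne j$. So the bypass of $T_j$ is at most $\eta$ slower than its main path. Every other non-captive traveler has travel time at most $\max\{\epsilon_j+\eta,4\eta\}\le2\epsilon_j$.

The flow therefore lies in $\mathcal F(2\epsilon_j)$. Its total travel time is at most
$$1+DL_j+mL_j+(2J+1)\eta\le1+(1+\delta)(U_j-1)+\delta=(1+\delta)U_j.\qquad\square$$

**Lemma 5.2.2 (Barriers).** *Let $x\in\mathcal F^x(\epsilon)$ with $\epsilon\le1$.*

*(i) If $u_j(x)\ge\frac14$, then $v(\epsilon)\le(1+\delta)^2U_j$.*

*(ii) If $u_j(x)<\frac14$ for all $j$, then $s(x)\ge U_0$.*

*(iii) If $\frac14\le u_j(x)\le1-\delta$, then $s(x)\ge2U_0U_j$.*

*(iv) If $u_j(x)>1-\delta$, then $s(x)\ge(1-\delta)^2U_j$.*

*Proof.* We use (5.1.1) throughout.

(i) Some gate of row $j$ has latency at least $\epsilon_j/4>\eta$. By (P2), its own commodity uses it. Hence $\epsilon\ge\epsilon_j/4-\eta\ge\epsilon_j/8$, which is at least $2\epsilon_{j-1}$ if $j\ge2$. Lemma 5.2.1 gives
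$$v(\epsilon)\le(1+\delta)U_{j-1}=(1+\delta)^2U_j.$$
For $j=1$, the same inequality follows from the bound on $v(0)$.

(ii) If $S_j$ uses $e_j$, the BRUE condition bounds the latency of $e_j$ by $R_j+\eta+1\le R_j+2$. Otherwise (P1) gives the same bound. The main path of $T_j$ thus costs at most
$$2R_j+2+(U_0-1)+\eta\le L_j/2+U_0+2<L_j-1.$$
No bypass is acceptable, so $e_0$ carries 1. The links $e_0$ and $e_*$ together contribute $U_0$ to $s(x)$.

(iii) Suppose that $e_j$ has latency below $\delta L_j/2$. The path of $S_j$ over $e_j$ only then costs at most $L_j/32+\eta$, while its other paths cost at least $L_j/4$. So all of $S_j$ uses $e_j$. The main path of $T_j$ costs at most
$$(1-\delta)L_j+\delta L_j/2+U_0<L_j-1,$$
so all of $T_j$ uses $e_j$ as well. But then $e_j$ carries 1 and has latency $L_j$, a contradiction.

Hence the captive travelers on $e_j$ contribute at least $(1-2m)\delta L_j/2\ge2U_0U_j$.

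(iv) A gate with latency $y\epsilon_j$ contributes $D\epsilon_jy^{1+1/r}$ to $s(x)$. The mean of $y$ over the row is $u_j$. By Jensen's inequality, the row contributes at least
$$DL_ju_j^{1+1/r}\ge(1-\delta)^2(U_j-1).$$
Link $e_*$ adds 1. □

## 5.3 Lower Bound

**Theorem 5.3.1 (Staircase bound tight).** *For every $\bar\gamma>1$ and $0<\delta\le\frac1{16}$, there is an acyclic multi-commodity instance with $\gamma\le\bar\gamma$ and*
$$\kappa_h\ge(1-8\delta)\,\bar\gamma^{1/(h+1)}\qquad\text{for all }h\ge0.$$
*Each commodity has at most three paths. All latencies have the form $a_e+b_ex^r$ with $a_e\ge0$, $b_e>0$ and $r\le C_\delta\,\bar\gamma\ln(2\bar\gamma)$, where $C_\delta$ depends only on $\delta$.*

*Proof.* If $\bar\gamma<(1+\delta)^3$, the claimed lower bound is below 1 and a single link with latency $x$ suffices. Otherwise we take the network of Section 5.1.

Link $e_*$ gives $s\ge1$, so Lemma 5.2.1 yields $\gamma\le(1+\delta)U_0\le\bar\gamma$. The bound on $r$ follows from
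$$\frac1m\le\frac{16\bar\gamma}{\delta^3},\qquad L_1\le\frac{16\bar\gamma^2}{\delta^2},\qquad J\le\frac{\ln\bar\gamma}{\ln(1+\delta)}.$$

Let $\xi$ be a rule with at most $h$ discontinuities and loss $\ell$. If $\ell\ge U_0$ we are done, since $U_0>\bar\gamma/(1+\delta)^2$. So assume $\ell<U_0$. By Lemma 5.2.2(i) and (iii),
$$u_j(\xi(\epsilon))\notin[\tfrac14,1-\delta]\qquad\text{for all }j\text{ and all }\epsilon\le1.\tag{5.3.1}$$

The discontinuities split $(0,1)$ into at most $h+1$ open intervals. On each such interval $I$, (5.3.1) and continuity imply that the set $\{j\mid u_j(\xi(\epsilon))>1-\delta\}$ is constant. Let $j$ be an element of this set, or let $j=0$ if it is empty. Lemmas 5.2.1 and 5.2.2 give, for all $\epsilon\in I$,
$$\frac{(1-\delta)^2U_j}{\ell}\le\frac{s(\xi(\epsilon))}{\ell}\le v(\epsilon)\le(1+\delta)^2U_j.$$
Since $v$ is continuous, it decreases by a factor of at most $\ell(1+\delta)^2/(1-\delta)^2$ over the closure of $I$.

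On the other hand, $v(0)\ge U_0$ by Lemma 5.2.2(ii), and $v(1)\le(1+\delta)U_J=(1+\delta)^2$. Therefore
$$\Big(\ell\,\frac{(1+\delta)^2}{(1-\delta)^2}\Big)^{h+1}\ge\frac{v(0)}{v(1)}\ge\frac{\bar\gamma}{(1+\delta)^4}.$$
It follows that
$$\ell\ge(1-\delta)^2(1+\delta)^{-6}\bar\gamma^{1/(h+1)}\ge(1-8\delta)\bar\gamma^{1/(h+1)}.\qquad\square$$

Together with Proposition 2.3.1, this shows that the supremum of $\kappa_h$ over all instances with $\gamma\le\bar\gamma$ is exactly $\bar\gamma^{1/(h+1)}$.

**Corollary 5.3.1 (Polynomial latencies).** *Let $r\ge2$. Consider multi-commodity instances whose latencies are non-constant polynomials of degree at most $r$ with non-negative coefficients. The supremum of $\kappa_h$ over these instances is $\Theta((r/\ln r)^{1/(h+1)})$, with constants independent of $r$ and $h$.*

*Proof.* These instances satisfy
$$\gamma\le\big(1-r(r+1)^{-(r+1)/r}\big)^{-1}=O(r/\ln r)$$
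(Roughgarden, 2003), so Proposition 2.3.1 gives the upper bound. For large $r$, apply Theorem 5.3.1 with $\delta=\frac1{16}$ and $\bar\gamma=cr/\ln r$, where $c>0$ is a small absolute constant. For bounded $r$, the inequality $\kappa_h\ge1$ suffices. □

**Remark 5.3.1 (Size of the jumps).** *The proof uses continuity of $\xi$ only to prevent $u_j$ from crossing the interval in (5.3.1). So, on the network of Section 5.1, every rule with loss below $(1-8\delta)\bar\gamma$ has arbitrarily close bands at which the travel times along some row differ by a factor greater than 3.*

## 5.4 The Regularized Problem

Eikenbroek (2016, Chapter 9) adds $\alpha\|f\|^2$ to the objective of $(q(\rho))$ and minimizes $s$ over the resulting solutions for $0\le\rho\le\epsilon$. These flows need not be BRUE flows, but our lower bounds still affect them.

**Proposition 5.4.1.** *Fix an instance with $\kappa_0>1$. For all sufficiently small $\alpha>0$, no optimal link flow of the regularized problem can be selected continuously for $\epsilon\in[0,\infty)$.*

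*Proof.* Put $\zeta=2\alpha\max_kd_k$. A flow $(f,x)$ solves the regularized lower-level problem for $\rho$ if and only if it solves $(q(\rho-2\alpha f))$. Hence, for $\epsilon\ge\zeta$, the regularized feasible flows contain $\mathcal F(\epsilon-\zeta)$ and are contained in $\mathcal F(\epsilon+\zeta)$.

Suppose that $\xi^\alpha$ is a continuous optimal selection. For $\epsilon\ge2\zeta$, put $\xi(\epsilon)=\xi^\alpha(\epsilon-\zeta)$. This flow lies in $\mathcal F^x(\epsilon)$ and costs at most $v(\epsilon-2\zeta)$. Write $\xi(2\zeta)=x(\rho)$ with $0\le\rho\le2\zeta$, and put $\xi(\epsilon)=x(\epsilon\rho/(2\zeta))$ for smaller bands.

Then $\xi$ is a continuous rule. The function $v$ is uniformly continuous and bounded away from 0, and $x(\cdot)$ is continuous at 0. So the loss of $\xi$ is bounded by a quantity that tends to 1 as $\alpha\to0$. For small $\alpha$, this contradicts $\kappa_0>1$. □

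## 5.5 Synthesis

With multiple commodities, continuous movement gives no better worst-case guarantee than a piecewise constant rule with the same number of jumps.

# Chapter 6. Conclusions

We measured the cost of continuity for a common additive band under Assumption 1. Our findings are as follows.

- *(Simple networks).* For one commodity on an LI network, the worst-case price of continuity is 2. Among single-commodity series-parallel networks, the price is bounded over all latencies exactly for series compositions of LI networks.
- *(Series-parallel networks).* For one commodity and price of anarchy at most $\bar\gamma$, the worst-case price is within 1 of $\sqrt{\bar\gamma}$.
- *(General networks).* With multiple commodities, no continuous rule has a better worst-case guarantee than the PRUE. Allowing $h$ jumps reduces the worst-case loss from $\bar\gamma$ to exactly $\bar\gamma^{1/(h+1)}$.

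## 6.1 Discussion

The sensitivity to calibration observed by Eikenbroek (2016) is therefore not confined to exact optima. On the network of Chapter 5, every rule that substantially improves on the guarantee of the PRUE shares it.

The lower bounds require steep latencies. Corollary 5.3.1 gives the order of growth in the degree, but it does not determine the price for affine or quartic latencies. The upper bounds start from Best-case BRUE flows, so they are existence results and do not provide efficient algorithms.

## 6.2 Future Research

The exact price of continuity for a fixed polynomial degree remains open. For a single commodity on an arbitrary network, our results place the worst case between $\sqrt{\bar\gamma}-1$ and $\bar\gamma$. It would also be useful to extend Theorem 4.3.2 beyond series-parallel networks.
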